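# A SHORT PROOF OF THE ERROR BOUND FOR NONPARAMETRIC EXTREME REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y_t=g(x_t)+u_t$, with $x_t\in\mathbb R^d$, $u_t\ge0$, and $g$ Hölder smooth on the estimation windows. The main theorem of Chernozhukov (1998) bounds the error of the local polynomial extreme regression quantile, for $g$ and its derivatives, by local minima of the errors plus an approximation term. We give a short proof under his bandwidth and sampling assumptions, in every dimension and degree, uniformly over a compact Lipschitz domain. The proof shifts the error polynomial by a constant and compares its norm with its sample mean. It applies to the sets used in the original statement. It applies equally to the well-populated cells of a plain grid, so the original geometric construction can be dropped. That construction was carried out only for polynomials with at most two coefficients. For completeness, we also establish it in general.

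## 1 Introduction

*Boundary regression and local minima*

Extreme regression quantiles are the endpoint case of the regression quantiles of Koenker and Bassett (1978). They estimate the lower boundary of the conditional support of a response. Bassett (1988) and Smith (1994) studied the linear model. Chernozhukov (1998), cited below as [C], treated an unknown smooth boundary. His estimator fits, in a small window, the polynomial that lies below the data and has the largest sum of fitted values. Theorem 1 of [C] reduces its error to a few local minima of the $u_t$. The consistency and rate theorems of that paper are derived from this reduction.

Related results appeared later. Hall and Van Keilegom (2009) analyzed a local linear estimator. Jirak, Meister and Reiß (2014, Theorem 3.1) bounded the error in the function value by binwise extremes, for $d=1$ and an equidistant design. Drees, Neumeyer and Selk (2019) replaced the sum in the objective by an integral. Selk, Tillier and Marigliano (2021) extended the integral version to several covariates. As their Remark 4.2 explains, the univariate proofs rest on the fundamental theorem of algebra, and their own requires a separate lemma on multivariate polynomials. These later results do not contain the theorem of [C], which combines the sample objective, any dimension, derivatives, and weak assumptions on the design.

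*The argument and the results*

The proof in [C] starts from $p$ subsets of the window, where $p$ is the number of coefficients. Any choice of one point from each subset must span a nondegenerate simplex of regressors, with the mean regressor well inside it. The proof then invokes a theorem of Bassett, balances positive and negative parts against the barycentric weights, and passes to the coefficients through a quadratic form. The subsets are exhibited only for $p\le2$.

We use one property in place of this chain:

> A polynomial that is nonnegative somewhere in each set has norm at most a constant times its sample mean.

This property gives the error bound in a few lines (Lemma 1). It is immediate for the sets of [C], so their theorem follows at once. It also holds for the cells of a fine grid, by the identity $|S|=S+2S^-$, provided the design is nondegenerate (Lemma 2). The sampling assumption of [C] supplies that nondegeneracy (Lemma 3). The grid version needs no simplex, matrix inversion, convexity theorem, or polynomial roots.

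Several ingredients are borrowed. Comparing the fit with a lowered Taylor polynomial and with the smallest errors is the starting point of [C] and of Jirak et al. Grids of bins appear in the later papers above. As we recall it, the lemma of Selk et al. also uses a derivative bound to control a polynomial on a small region. Absorbing a small oscillation term into a norm is a standard device for sampling inequalities and positive quadrature; see Mhaskar, Narcowich and Ward (2001). Our contribution is the shifted formulation, the resulting proof for the sample objective, and the verification of the design conditions.

Section 2 defines the estimator and Section 3 states the results. Appendix A proves the error bound. Appendix B, on which Appendix A does not depend, constructs the $p$ sets of [C].

## 2 The Local Estimator

Let $I=[-1/2,1/2]^d$. For a multi-index $m\in\mathbb Z_+^d$, put $[m]=\sum_i m_i$. Let $\Pi$ be the space of polynomials of degree at most $k$, and let $p=\dim\Pi$. For $S(v)=\sum_m s_mv^m$, set $\|S\|=\sum_m|s_m|$. On $I$, each monomial is bounded by one, and its gradient has $\ell_1$ norm at most $[m]2^{1-[m]}\le1$. Hence

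$$|S(v)|\le\|S\|,\qquad |S(v)-S(w)|\le\|S\|\,|v-w|_\infty\qquad(v,w\in I).\tag{2.1}$$

Given a point $x$, a bandwidth $h$ and observations $t=1,\dots,T$, write $v_t=(x_t-x)/h$. The *window* consists of the observations with $v_t\in I$. Let $N$ be their number, and define the window mean

$$\langle f\rangle=\frac1N\sum_{t:\,v_t\in I}f(v_t).$$

The fit $\hat P$ is any solution of

$$\max_{Q\in\Pi}\ \langle Q\rangle\quad\text{subject to}\quad Q(v_t)\le y_t\ \text{ for all }t\text{ in the window}.\tag{2.2}$$

This is program (2.1) of [C], rescaled. For $N>0$ it is feasible and its objective is bounded above, so a solution exists. The estimates, and the Taylor polynomial $P$ that they target, are given by

$$\hat P(v)=\sum_{[m]\le k}\frac{h^{[m]}}{m!}\,\widehat{D^mg}(x)\,v^m,\qquad P(v)=\sum_{[m]\le k}\frac{h^{[m]}}{m!}\,D^mg(x)\,v^m.\tag{2.3}$$

## 3 The Error Bound

### 3.1 Assumptions and Preliminaries

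Fix a compact set $\mathcal C\subset\mathbb R^d$ and a smoothness order $r=k+\gamma$, with $0<\gamma\le1$. The numbering of the assumptions follows [C].

**Assumption 1** *There are $C_0,h_0>0$ and $0<\rho\le1/2$ such that, for all $x\in\mathcal C$ and $h\le h_0$:*

*(i) $|g(x_t)-P(v_t)|\le C_0h^r$ for all $t$ in the window;*

*(ii) some closed, axis-parallel cube $B\subset\frac12I$ of side $\rho$ satisfies $x+hB\subset\mathcal C$.*

**Assumption 2** *$u_t=y_t-g(x_t)\ge0$ for all $t$.*

**Assumption 3** *The possibly random bandwidths $h_T$ decrease to zero, and $Th_T^d/T^{a'}\to\infty$ and $Th_T^d/T^{a}\to0$ for some $a,a'>0$. These limits hold (3a) in probability, or (3b) almost surely.*

**Assumption 4** *For each bandwidth sequence satisfying Assumption 3, there are $K_1>0$ and $0<K_2<1$ such that, with $h=h_T$,*

$$N\ge K_1Th^d,\qquad|\langle v^m\rangle|\le K_2\,2^{-[m]}\quad(0<[m]\le k),\qquad\text{for all }x\in\mathcal C.$$

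*This holds (4a) with probability tending to one under 3a, or (4b) eventually almost surely under 3b.*

We write *for large $T$* to mean "with probability tending to one" under 3a and 4a, and "eventually, almost surely" under 3b and 4b. As in [C], probabilities may be taken uniformly over a class of functions $g$ for which the assumptions hold uniformly.

REMARKS:

(1) Assumption 1(i) is the Taylor bound through which [C] uses Hölder smoothness; it is display (.1) of that paper's appendix. When a window contains covariates outside $\mathcal C$, smoothness must be understood to reach them, both there and here. Assumption 1(ii) follows from the minimally smooth, that is Lipschitz, boundary assumed in [C].

(2) Assumption 2 retains only the sign condition from [C]. Nothing is assumed about the distribution or dependence of the errors.

(3) Assumption 3 is preserved when $h_T$ is multiplied by a positive constant. We may therefore apply Assumption 4 at finitely many fixed multiples of $h_T$ at once.

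### 3.2 The Bound in Terms of Local Minima

For sets $E_1,\dots,E_n\subset I$, define

$$U_j=\min\{u_t:v_t\in E_j\},\qquad U=\max_{j\le n}U_j,$$

with $\min\varnothing=\infty$. We consider two kinds of family.

*Simplex families.* Let $z(v)=(v^m)_{[m]\le k}\in\mathbb R^p$, with first coordinate $1$. Disjoint closed sets $E_1,\dots,E_p$ form an *$\epsilon$-simplex family* if, for every choice of $w_j\in E_j$, the matrix $Z=[z(w_1),\dots,z(w_p)]$ satisfies

$$|\det Z|\ge\epsilon,\qquad\langle z\rangle=Z\lambda\ \text{ with all }\lambda_j\ge\epsilon.\tag{3.1}$$

These are the sets of [C, Section 3.2], in rescaled coordinates. The second requirement is condition (3) there. The first is equivalent to the eigenvalue condition (4), because $Z$ has bounded entries. Thus the $U_j$ are the statistics $U_{(1)jh_T}(x)$ of [C].

*Grid families.* Partition $I$ into $M^d$ cubes of side $1/M$, assigning each shared boundary point to one of them. Call a cell *heavy* if it contains at least $N/M^{d+1}$ observations. The *$M$-grid family* consists of the heavy cells.

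**Theorem 1** ERROR BOUND. *Let Assumptions 1–4 hold and $h=h_T$. For each $x\in\mathcal C$, take as the sets $E_j$ either*

*(a) any $\epsilon$-simplex family, with $\epsilon>0$ fixed; or*

*(b) the $M$-grid family, with $M$ fixed and sufficiently large.*

*There are constants $K_4,K_5$, independent of $T$ and $x$, such that for large $T$, every solution of (2.2) satisfies*

$$\left|\widehat{D^mg}(x)-D^mg(x)\right|\le K_4\,h^{-[m]}\left(\max_jU_j+K_5h^r\right)\qquad\text{for all }x\in\mathcal C,\ [m]\le k.\tag{3.2}$$

*In case (b), each set contains at least $K_1M^{-d-1}Th^d$ observations.*

Case (a) is Theorem 1 of [C]. Case (b) gives the same bound with no construction to verify.

Call a family *$K$-controlling* if every $S\in\Pi$ that is nonnegative at some point of each $E_j$ satisfies

$$\|S\|\le K\langle S\rangle.$$

The first two lemmas are deterministic and concern a single nonempty window.

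**Lemma 1** *Under Assumptions 1(i) and 2, a $K$-controlling family gives*

$$\|\hat P-P\|\le(K+1)(U+2C_0h^r).$$

**Lemma 2** *(a) An $\epsilon$-simplex family is $(p!/\epsilon^2)$-controlling.*

*(b) Suppose that*

$$\|S\|\le A\langle|S|\rangle\qquad\text{for all }S\in\Pi.\tag{3.3}$$

*Then the $M$-grid family is $2A$-controlling for every $M\ge8A$.*

**Lemma 3** *Under Assumptions 1(ii), 3 and 4, there is a constant $A$ such that, for large $T$, (3.3) holds at all $x\in\mathcal C$.*

The next result shows that the sets in case (a) exist.

**Theorem 2** EXISTENCE OF THE $p$ SETS. *Under Assumptions 1(ii), 3 and 4, there are $\epsilon,K_3>0$ such that, for large $T$, every $x\in\mathcal C$ has an $\epsilon$-simplex family. Its members are $p$ cubes of one fixed side length, each containing at least $K_3Th_T^d$ observations.*

REMARKS:

(1) The grid family and the family in Theorem 2 are determined by the covariates and the bandwidth. Each has a bounded number of members, and each member contains at least a constant times $Th^d$ observations. These are the features needed to estimate the tails of the $U_j$.

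(2) Suppose the Gram matrix $\langle zz'\rangle$ has smallest eigenvalue $\sigma>0$. Then

$$\|S\|^2\le(p/\sigma)\langle S^2\rangle\le(p/\sigma)\|S\|\langle|S|\rangle,$$

so (3.3) holds with $A=p/\sigma$. Lemmas 1 and 2(b) then give an explicit finite-sample bound, without Lemma 3. That lemma is needed because Assumption 4 states neither an eigenvalue bound nor an upper bound on $N$.

(3) The proofs of Lemmas 1 and 2(b) are unchanged if $\langle\cdot\rangle$ is integration against another probability measure on $I$, with heavy cells defined by that measure. For Lebesgue measure, every cell is heavy and (3.3) is the equivalence of norms on $\Pi$. The two lemmas therefore also cover the integral objective of Drees et al. and Selk et al., for windows inside the domain.

## 4 Conclusion

The error bound of [C] follows from comparing the norm and the mean of one shifted polynomial. The simplex geometry is one way to obtain this comparison, and a grid is a simpler way. Both are available under the original sampling assumption.

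## APPENDIX A: Proof of the Error Bound

PROOF OF LEMMA 1. We may assume $U<\infty$. Put $\Delta=C_0h^r$ and

$$S=P-\hat P+U+\Delta.$$

At an observation attaining $U_j$, we have $\hat P(v_t)\le y_t\le P(v_t)+\Delta+U$. So $S$ is nonnegative at a point of each $E_j$. The polynomial $P-\Delta$ is feasible in (2.2), so $\langle\hat P\rangle\ge\langle P\rangle-\Delta$, that is, $\langle S\rangle\le U+2\Delta$. Therefore

$$\|\hat P-P\|\le\|S\|+U+\Delta\le(K+1)(U+2\Delta).\qquad\blacksquare$$

PROOF OF LEMMA 2. Let $S(w_j)\ge0$, where $w_j\in E_j$ for each $j$.

(a) By (3.1), $\langle S\rangle=\sum_j\lambda_jS(w_j)\ge\epsilon\sum_j|S(w_j)|$. By Cramer's rule, the entries of $Z^{-1}$ are at most $(p-1)!/\epsilon$ in absolute value. Hence $\|S\|\le(p!/\epsilon)\sum_j|S(w_j)|\le(p!/\epsilon^2)\langle S\rangle$.

(b) Let $S^-=\max(-S,0)$. By (2.1), $S^-\le\|S\|/M$ on the heavy cells. The other cells together hold at most a fraction $1/M$ of the window, and on them $S^-\le\|S\|$. Thus $\langle S^-\rangle\le2\|S\|/M$, and

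$$\|S\|\le A\langle|S|\rangle=A\langle S\rangle+2A\langle S^-\rangle\le A\langle S\rangle+\tfrac12\|S\|.\qquad\blacksquare$$

We record an elementary fact. For each integer $q\ge1$ there is $\kappa_q\in(0,1]$, depending only on $q,d,k,\rho$, such that

$$\max_{v\in B}\ \min_{i\le q}|R_i(v)|\ge\kappa_q\tag{A.1}$$

for all $R_1,\dots,R_q\in\Pi$ of norm one and all cubes $B$ as in Assumption 1(ii). Indeed, the left side is positive, since a nonzero polynomial vanishes only on a null set. It is also continuous in the $R_i$ and the center of $B$, which range over a compact set.

PROOF OF LEMMA 3. For $k=0$, take $A=1$. Let $k\ge1$, take $B$ from Assumption 1(ii), and let $N(a,s)$ count the $v_t$ in the cube $a+sI$. We claim that for each fixed $s>0$ there is $c_s>0$ such that, for large $T$ and all $x\in\mathcal C$,

$$N(a,s)\ge c_sN\qquad\text{for all }a\in B.\tag{A.2}$$

For $s\ge2$ this is clear, since $a+sI\supset I$. It remains to pass from $s+\rho$ to $s$.

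The cube $B+sI$ has side $s+\rho$ and center in $B$. It is covered by $(1+\lceil\rho/s\rceil)^d$ cubes $a+sI$ with $a\in B$. So one of these contains at least a fixed multiple of $N$ observations.

Now slide that cube. Apply Assumption 4 at bandwidth $sh$, with $[m]=1$, and put $\eta=(1-K_2)/4$. For any $a\in B$, the observations in $a+sI$ have mean distance at least $2\eta s$ from any given face. These distances are at most $s$, so at least a fraction $\eta$ of them are at least $\eta s$. Moving the cube by at most $\eta s$ along an axis therefore retains at least a fraction $\eta$ of its observations. Any two points of $B$ are joined within $B$ by at most $d\lceil\rho/(\eta s)\rceil$ such moves. This proves (A.2). For a given $s$, only finitely many bandwidths have been used.

Finally, let $s=\kappa_1/2$ and $\|S\|=1$. By (A.1), $|S(a)|\ge2s$ for some $a\in B$. The cube $a+sI$ lies in $I$, and $|S|\ge s$ on it by (2.1). Hence $\langle|S|\rangle\ge sc_s$. ∎

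PROOF OF THEOREM 1. The family is $K$-controlling for a constant $K$: in case (a) by Lemma 2(a), and in case (b) by Lemmas 3 and 2(b). Apply Lemma 1 and read off the coefficient of $v^m$ in (2.3). This gives (3.2) with $K_4=k!(K+1)$ and $K_5=2C_0$. The last assertion follows from $N\ge K_1Th^d$. ∎

## APPENDIX B: Construction of the $p$ Sets

We use two textbook facts about the cone $\Gamma$ of nonnegative combinations of finitely many vectors.

* (Farkas) $\Gamma$ is closed. It contains a vector $w$ if every linear functional that is nonnegative on the generators is nonnegative at $w$.
* (Carathéodory) Each element of $\Gamma$ is a combination, with positive coefficients, of a possibly empty set of linearly independent generators.

Deriving positive weights by duality is standard in quadrature theory. Using a freely chosen point to reduce the number of vertices is in the spirit of Bonnice and Reay (1966).

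PROOF OF THEOREM 2. For $p=1$, take $E_1=I$. Let $p\ge2$. By Lemmas 3 and 2(b), the heavy cells are $K$-controlling, with $K=2A$ and $M=\lceil8A\rceil$. Choose a point $a_j$ in each heavy cell. The constants in Steps 1–3 do not depend on this choice.

*1. One additional point.* For each set $J$ of at most $p-2$ indices, choose $R_J\in\Pi$ with

$$\|R_J\|=1,\qquad\langle R_J\rangle=0,\qquad R_J(a_j)=0\quad(j\in J).$$

This is possible because there are at most $p-1$ linear conditions. There are at most $q=2^{M^d}$ such sets. By (A.1), some $b\in B$ satisfies $|R_J(b)|\ge\kappa_q$ for all of them.

*2. The weights.* Let $\Gamma$ be the cone generated by the $z(a_j)$. If $S\ge0$ at every $a_j$, then $S(b)\le\|S\|\le K\langle S\rangle$. By Farkas' lemma, $\langle z\rangle-z(b)/K\in\Gamma$.

Take the largest $\lambda_0$ for which $\langle z\rangle-\lambda_0z(b)\in\Gamma$. First coordinates show that it exists and lies in $[1/K,1]$. By maximality, this vector is not interior to $\Gamma$, so its Carathéodory representation has fewer than $p$ terms:

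$$\langle z\rangle=\lambda_0z(b)+\sum_{j\in J}\lambda_jz(a_j),\qquad\lambda_j>0,\quad|J|\le p-1.\tag{B.1}$$

The weights sum to one. If $|J|\le p-2$, then (B.1) gives $0=\langle R_J\rangle=\lambda_0R_J(b)$, which is false. So $|J|=p-1$.

For $j\in J$, write $R_j=R_{J\setminus\{j\}}$. Applying (B.1) to $R_j$ gives

$$\lambda_j|R_j(a_j)|=\lambda_0|R_j(b)|\ge c,\qquad c=\kappa_q/K.$$

Both factors on the left are at most one, so each is at least $c$. Also $\lambda_0\ge c$.

*3. The determinant.* Let $Z$ have columns $z(a_j)$, $j\in J$, followed by $z(b)$. Replacing the last column by $\langle z\rangle$ gives a matrix $\tilde Z$ with $\det\tilde Z=\lambda_0\det Z$.

Let the rows of $R$ be the coefficient vectors of the $R_j$, followed by that of the constant $1$. Hadamard's inequality gives $|\det R|\le1$. The product $R\tilde Z$ is lower triangular, with diagonal entries $R_j(a_j)$ and $1$. Hence $|\det Z|\ge c^{p-1}$.

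*4. From points to cubes.* The configurations of $p$ points in $I$ and $p$ weights in $[c,1]$ with $|\det Z|\ge c^{p-1}$ form a compact set. By uniform continuity, there is $\delta>0$, depending only on $c,d,k$, with the following property. If each point is moved within $I$ by at most $\delta$ in the maximum norm, while $\langle z\rangle$ is kept fixed, then (3.1) holds with $\epsilon=c^{p-1}/2$.

Fix a multiple $L$ of $M$ with $1/L\le\delta$. We now specify the $a_j$. Divide each heavy cell into cubes of side $1/L$, and let $a_j$ be the center of the most populated one. That cube holds at least $N/(ML^d)$ observations.

Take as the family the closed cubes of side $1/L$ centered at $b$ and at $a_j$, $j\in J$. They lie in $I$ and satisfy (3.1). They are disjoint, since a common point would allow two equal columns in $Z$. Each contains at least a fixed multiple of $Th^d$ observations. For the cubes at the $a_j$, this follows from $N\ge K_1Th^d$. For the cube at $b$, it is Assumption 4 at bandwidth $h/L$, since $x+hb\in\mathcal C$. ∎

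The $(p+1)$-st set in [C] is the rest of the window. The volume condition (2) of [C] also holds. For $k=1$ the sets have fixed relative volumes, and for $k\ge2$ all the $(p-1)$-dimensional volumes in that condition are zero.

## References

BASSETT, G. (1988): "A Property of the Observations Fit by the Extreme Regression Quantiles," *Computational Statistics and Data Analysis*, 6, 353–359.

BONNICE, W. E., AND J. R. REAY (1966): "Interior Points of Convex Hulls," *Israel J. Math.*, 4, 243–248.

CHERNOZHUKOV, V. (1998): "Nonparametric Extreme Regression Quantiles," working paper, Stanford University, version of December 15.

DREES, H., N. NEUMEYER, AND L. SELK (2019): "Estimation and Hypotheses Testing in Boundary Regression Models," *Bernoulli*, 25, 424–455; arXiv:1408.3979.

HALL, P., AND I. VAN KEILEGOM (2009): "Nonparametric 'Regression' When Errors Are Positioned at End-Points," *Bernoulli*, 15, 614–633.

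JIRAK, M., A. MEISTER, AND M. REISS (2014): "Adaptive Function Estimation in Nonparametric Regression with One-Sided Errors," *Ann. Statist.*, 42, 1970–2002.

KOENKER, R., AND G. BASSETT (1978): "Regression Quantiles," *Econometrica*, 46, 33–50.

MHASKAR, H. N., F. J. NARCOWICH, AND J. D. WARD (2001): "Spherical Marcinkiewicz–Zygmund Inequalities and Positive Quadrature," *Math. Comp.*, 70, 1113–1130.

SELK, L., C. TILLIER, AND O. MARIGLIANO (2021): "Multivariate Boundary Regression Models," arXiv:2004.09881, version of February 2021.

SMITH, R. L. (1994): "Nonregular Regression," *Biometrika*, 81, 173–183.
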